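# Worst-Case Limits of Proxy Causal Learning with Learned Features and the Fourth-Power Cost of Weak Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy causal learning (PCL) corrects for hidden confounding by solving a conditional moment equation in two proxies. For the deep feature proxy variable method (DFPV), Xu, Kanagawa and Gretton bound the error of both the structural function and a policy value by $\Delta_0=\tau\sqrt R\,n^{-1/4}$. Here each stage has $n$ observations, $\tau$ measures the weakness of the proxies, and the hypothesis classes are correctly specified with Rademacher complexity at most $R/\sqrt k$ on any $k$ points.

We determine, up to a squared logarithm, how far this guarantee can be improved. Our results assume bounded outcomes, fixed overlap, and $\tau,R$ above absolute constants, and they are worst case over such classes. When $\Delta_0\le1$, the bound is tight for DFPV itself, but the minimax error is $\Delta_0^2$ for the policy value and $\Delta_0^2+\Delta_0/\sqrt\tau$ for the structural function. We also obtain matching bounds for unequal sample sizes and misspecified stages. In particular, every method needs of order $\tau^4R^2$ first-stage observations in the worst case, however many outcomes are recorded.

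## 1 Introduction

Observational data are often used to predict the result of an intervention. A hospital, for instance, may ask how recovery would change under a new dosing rule. Sicker patients receive larger doses and recover more slowly, so regressing recovery on dose gives the wrong answer. Severity itself may be unrecorded, while test results and referral notes carry some information about it. This information can be faint, and it may have to be located among many irrelevant measurements.

Miao et al. [1] showed that two such *proxies* identify the causal effect through a *bridge function*. Mastouri et al. [2] estimate this function with kernel features. Xu, Kanagawa and Gretton [3] introduced DFPV, which learns the features. Their analysis needs no smoothness. It depends on Rademacher complexities, two misspecification errors, overlap, and a stability constant $\tau$, and it gives the same rate for a whole dose-response curve as for a single policy value.

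Other general-class analyses obtain better guarantees for functionals by also modelling a treatment bridge or a related dual solution [4, 5, 6]. Bozkurt et al. [7] recently learned both bridges with neural features, and bounded the doubly robust remainder by the smaller projected bridge error. A second model is an additional assumption, so these results do not say what is achievable in the setting of [3]. Without hidden confounding, the balancing weights of Hirshberg and Wager [8] avoid such a model. Their weights may depend on all regressors in the sample, which is not permissible when a regressor is an endogenous proxy.

Lower bounds are best developed for instrumental variable regression over smoothness classes [9, 10, 11]. These bounds hold even when the first stage is known, and so do not measure the cost of learning it.

In this paper, we find the worst-case minimax error for both targets of [3], up to a squared logarithm. The result holds jointly in $\tau$, the complexity, the two sample sizes and the two misspecification errors. To our knowledge, no such characterization was available. The guarantee of [3] has the right misspecification terms and the right first-stage sample size at which learning begins. Beyond that size, its statistical term for policy evaluation can be squared, and no further improvement is possible apart from logarithms.

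Section 2 gives the setting. Section 3 states the results and an estimator that attains them, and Section 4 constructs the hard instances. Proofs are in the appendices.

## 2 Preliminaries

In this section, we state the assumptions and recall the guarantee for DFPV.

**Notation.** We write $Pf$ for an expectation under the data distribution, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for its $L^2$ norm and inner product. The letter $c$ denotes a positive absolute constant that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. For independent uniform signs $\xi_i$, let
$$\mathrm{Comp}(\mathcal F)=\sup_{k\ge1}\ \sup_{x_1,\dots,x_k}\frac1{\sqrt k}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^k\xi_if(x_i)\Big|.$$
Thus $\mathrm{Comp}(\mathcal F)\le R$ means that the empirical Rademacher complexity is at most $R/\sqrt k$ on any $k$ points, with repetitions allowed.

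### 2.1 Problem Setting for Proxy Causal Learning

Let $A$ be the treatment, $Y$ the outcome, $U$ the hidden confounder, and $Z,W$ the proxies. A known policy $\pi$ maps a context $C$ to a treatment. Define
$$(Th)(a,z)=\mathbb E[h(a,W)\mid A=a,Z=z].$$

**Assumption 1 (Identification).** We have $|Y|\le1$, $Y\perp Z\mid A,U$, $\;W\perp(A,Z)\mid U$ and $C\perp W\mid U$. Given any $A=a$, no nonzero square-integrable function of $U$ has zero conditional mean given $Z$, or given $W$. Some square-integrable $h^*$ satisfies $Th^*=\mathbb E[Y\mid A,Z]$.

By [3, Propositions 1 and 3], the structural function and the policy value are then
$$f(a)=\mathbb E[h^*(a,W)],\qquad v=\mathbb E[h^*(\pi(C),W)].$$
Both are mean outcomes, so they lie in $[-1,1]$.

**Assumption 2 (Overlap).** For every square-integrable $l(A,W)$,
$$\mathbb E[l(\pi(C),W)^2]\le\sigma^2\|l\|^2,\qquad \big\|\mathbb E_W[l(\cdot,W)]\big\|_{L^2(P_A)}\le\eta\|l\|.$$

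As in [3], we have three independent samples: $m$ observations of $(A,Z,W)$ for Stage 1, $n$ of $(A,Z,Y)$ for Stage 2, and $n'$ of $(C,W)$. We take $n'\ge m$.

### 2.2 Two-stage Regression with Learned Features

DFPV models the bridge as $\mathbf u^\top(\psi_A(a)\otimes\psi_W(w))$. Stage 1 fits a function $\mu(a,z)$ to $\psi_W(W)$ by least squares. Stage 2 fits $\mathbf u^\top(\psi_A(a)\otimes\mu(a,z))$ to $Y$. Let $\mathcal H$ be the class of candidate bridges and $\mathcal G$ the class of candidate Stage 2 predictions. We allow arbitrary classes with the following properties.

**Assumption 3 (Hypothesis classes).** The classes $\mathcal H$, of functions of $(a,w)$, and $\mathcal G$, of functions of $(a,z)$, are countable and $[-1,1]$-valued, with $\mathrm{Comp}\le R$. For each $h\in\mathcal H$, some $g\in\mathcal G$ has $\|Th-g\|^2\le\kappa_1$. Some $\tilde h\in\mathcal H$ has $\|T(\tilde h-h^*)\|\le\kappa_2$.

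Countability only serves to avoid questions of measurability.

**Assumption 4 (Stability).** Every $h$ in the span of $\mathcal H\cup\{h^*\}$ satisfies $\|h\|\le\tau\|Th\|$.

When its two squared-loss classes have $\mathrm{Comp}\le R$, the analysis in [3, Propositions 2 and 4, Appendix C] bounds both errors of DFPV, up to overlap constants, by
$$\tau(\sqrt{\kappa_1}+\kappa_2)+\frac{\tau\sqrt R}{(m\wedge n)^{1/4}}.\tag{1}$$
For fixed feature dimensions and bounded weights, both that complexity condition and ours follow from the same condition on the feature coordinates, by contraction.

Two points about the comparison deserve mention. First, the displayed definition of $\kappa_1$ in [3] includes the conditional variance of $\psi_W$. The proof there uses only the approximation error, and we adopt that reading. Second, [3] requires stability on all of $L^2(P_{W\mid A=a})$ for every $a$. In infinite dimensions this does not follow from completeness, so we list stability as an assumption and relax it in Section 3.4.

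## 3 Optimal Rates for Proxy Causal Learning

In this section, we compare (1) with the best possible guarantee, and then describe an estimator attaining the latter.

### 3.1 Minimax error

A *design* consists of the sample spaces, the policy and the classes $\mathcal H,\mathcal G$. The learner knows the design and the constants in the assumptions. Define
$$\mathcal E_v=\sup_{\text{designs}}\ \inf_{\hat v}\ \sup_P\ \inf\{t:\Pr(|\hat v-v|\le t)\ge0.9\},$$
where $P$ ranges over laws satisfying Assumptions 1–4. Define $\mathcal E_f$ in the same way, with loss $\|\hat f-f\|_{L^2(P_A)}$. These are the best guarantees that can be stated in terms of the parameters of (1).

**Theorem 1.** There is an absolute constant $R_0\ge1$ such that the following holds for all $\tau\ge32$, $R\ge R_0$, $\sigma,\eta\ge2$, $\kappa_1,\kappa_2\ge0$, $m,n\ge1$ and $n'\ge m$. Let
$$\Delta_v=1\wedge\Big[\tau(\sqrt{\kappa_1}+\kappa_2)+\frac{\tau^2R}{\sqrt m}+\frac{\tau}{\sqrt n}\Big],$$
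$$\Delta_f=1\wedge\Big[\tau(\sqrt{\kappa_1}+\kappa_2)+\frac{\tau^2R}{\sqrt m}+\frac{\sqrt{\tau R}}{(m\wedge n)^{1/4}}\Big].$$
Then
$$\Delta_v\lesssim\mathcal E_v\lesssim\sigma\log^2(2m)\,\Delta_v,\qquad \Delta_f\lesssim\mathcal E_f\lesssim\eta\log^2(2m)\,\Delta_f.$$

The upper bounds are proved in Appendix B, where the logarithm multiplies only the term $\tau^2R/\sqrt m$. The lower bounds are proved in Appendix C. They use finite spaces, constant policies and classes of the DFPV product form with scalar $\psi_A,\psi_W$. These instances also satisfy the stability and loss-complexity conditions of [3].

With correct specification, the sample sizes for a small error $t$ are as follows, ignoring logarithms and overlap constants.

| | Stage 1 size $m$ | Stage 2 size $n$ |
|---|---|---|
| Guarantee (1), either target | $\tau^4R^2/t^4$ | $\tau^4R^2/t^4$ |
| Optimal, policy value | $\tau^4R^2/t^2$ | $\tau^2/t^2$ |
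| Optimal, structural function | $\tau^4R^2/t^2+\tau^2R^2/t^4$ | $\tau^2R^2/t^4$ |

Measuring a known proxy direction of strength $1/\tau$ takes of order $\tau^2$ observations. Having to learn the direction raises the worst-case cost to $\tau^4R^2$. This cost can be paid entirely with data that contain no outcomes, and Stage 2 data cannot substitute for them. For policy evaluation, the number of outcomes needed does not depend on $R$ at all.

### 3.2 Tightness of the guarantee for DFPV

A sharper analysis of DFPV cannot give the rates of Theorem 1.

**Proposition 2.** Let $\tau\ge32$, $R\ge R_0$ and $\sigma,\eta\ge2$, and let $n,n'$ exceed an absolute constant. There is an instance of Assumptions 1–4, with $\kappa_1=\kappa_2=0$ and an exact first stage, with the following property. With probability at least $0.9$, every global minimizer of the unregularized DFPV objective, averaged over the third sample, has error
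$$\gtrsim1\wedge\tau\sqrt R\,n^{-1/4}$$
for both $v$ and $f$.

The unregularized global minimizer is the estimator analyzed in [3]. The proof is in Appendix C.4.

### 3.3 Iterated balancing

Let $\mathcal K$ and $\mathcal J$ be the symmetric convex hulls of $\mathcal H$ and $\mathcal G$. To estimate a known linear functional $\ell_0$ of the bridge, we seek a weight $q(a,z)$ with $P[qh]\approx\ell_0(h)$ for all $h\in\mathcal K$.

Nothing is assumed about the complexity of such a weight. However, a rescaled element of $\mathcal J$ can always remove three quarters of the imbalance, measured relative to $\|Th\|$ and up to a small additive error. We measure what remains on fresh data and repeat. This combines balancing [8] with the use of fresh batches in Gross's golfing scheme [12]. Repeated bias correction also underlies higher-order influence functions [13].

Let $m_0=\lfloor m/3\rfloor$ and $L=\lfloor\log_2m_0\rfloor$. From the Stage 1 data, take three disjoint parts:

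- a training set of size $m_0$, with empirical mean $P_0$ and empirical norm $\|\cdot\|_0$;
- batches of sizes $m_k=\lfloor m_02^{-k-1}\rfloor$ for $0\le k<L$, with empirical means $P^{(k)}$;
- an averaging set of size $m_0$.

> **Algorithm 1: Iterated Proxy Balancing**
>
> **Input:** a linear functional $\ell_0$, a scale $B$ and a resolution $\varepsilon$.
>
> Set $s=\tau\varepsilon$, $\;\omega_0(h)=\max(1,\|h\|_0/s)$ and $\mathcal J_0=\{g\in\mathcal J:\|g\|_0\le2\varepsilon\}$.
>
> For $k=0,\dots,L-1$, with $B_k=4^{-k}B$:
>
> 1. Choose $g_k\in\mathcal J_0$ that minimizes, to within $B_k\varepsilon$,
> $$\Phi_k(g)=\sup_{h\in\mathcal K}\Big\{\ell_k(h)-\frac{B_k}{\varepsilon}P_0[gh]-\frac{B_k\varepsilon}{16}\omega_0(h)\Big\}.$$
> 2. Set $q_k=B_kg_k/\varepsilon$ and $\ell_{k+1}(h)=\ell_k(h)-P^{(k)}[q_kh]$.
>
> **Output:** $\hat\ell$, the Stage 2 sample mean of $q(A,Z)Y$, where $q=\sum_kq_k$.

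Each $g_k$ can be chosen measurably from an enumeration of rational convex combinations. For policy evaluation, $\ell_0(h)$ is a sample mean of $h(\pi(C),W)$. For the structural function, we run the algorithm on pairwise contrasts of candidate bridges and select by minimum distance, following Yatracos [14].

### 3.4 Ill-posed problems

Since Theorem 1 is uniform in $\tau$, its proof also gives rates when no finite $\tau$ exists.

**Corollary 3.** Fix $\alpha\in(0,1)$, $R\ge R_0$ and $\sigma,\eta\ge2$. Let $m=n=n'$, $\kappa_1=0$ and $h^*\in\mathcal H$. Replace Assumption 4 by the condition $\|h\|\le\|Th\|^\alpha$ for all $h\in\mathcal K$. Then, up to constant and logarithmic factors as $n\to\infty$,
$$\mathcal E_v\text{ has order }n^{-\alpha/(4-2\alpha)},\qquad \mathcal E_f\text{ has order }n^{-\alpha/\max(4-2\alpha,\ 2+2\alpha)}.$$

A policy value is therefore polynomially easier than the whole structural function exactly when $\alpha>1/2$. The proof is in Appendix D.

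## 4 Hard Instances

In this section, we give the data generating processes behind the lower bounds. A dot denotes the Euclidean inner product.

**Common construction.** Let $Y\in\{\pm1\}$, and let $U$ and $W$ take values in the four-point set $\{w\in\{\pm1\}^3:w_1w_2w_3=1\}$. Under the uniform law on this set, the functions $1,w_1,w_2,w_3$ are an orthonormal basis. Let $Z$ be a vector of independent uniform signs, independent of $A$. Given vectors $t_a(z),b_a\in\mathbb R^3$ with $|t_a(z)|_1\le1/4$ and $|b_a|_1\le1$, set
$$P(u\mid a,z)=\frac{1+2\,t_a(z)\cdot u}{4},\qquad P(w,y\mid u,a,z)=\frac{1+\tfrac12u\cdot(w+yb_a)}{8}.$$
These are nonnegative because $u\cdot w\in\{3,-1\}$. Summing over $u$ gives
$$P(w,y\mid a,z)=\frac{1+t_a(z)\cdot(w+yb_a)}{8}\ge\frac1{16}.\tag{2}$$
Hence $\mathbb E[W\mid a,z]=t_a(z)$, and $h^*(a,w)=b_a\cdot w$ is a bridge.

Put $\rho=2/\tau\le1/16$. Half of the treatment probability lies on *strong* treatments, for which $t_a(z)=(z_1,1+z_2,z_3)/16$. The other, *weak*, treatments have $\mathbb E\,t_a(Z)=0$. Thus
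$$\mathbb EW=(0,1/32,0),\qquad f(a)=(b_a)_2/32.\tag{3}$$
The context $C$ is constant, and $\pi$ selects a fixed treatment of probability $1/2$. Below, $\theta\in[0,1]$ is an amplitude.

**Hidden proxy coordinate.** Treatment $0$ is strong with $b_0=0$, and $\pi\equiv1$. Fix $\lambda\in\{0,1\}$. For an unknown sign $\nu$ and an unknown index $j\in\{4,\dots,p+3\}$, let
$$t_1(z)=\rho\,(z_1-\lambda\nu\theta z_j,\ z_j,\ z_2),\qquad b_1=\tfrac12(\lambda,\nu\theta,0).\tag{4}$$
When $\lambda=1$, we have $t_1\cdot b_1=\rho z_1/2$, so Stage 2 carries no information about $(j,\nu)$.

The strength $\rho$ enters twice. The index stays hidden when $\log p\asymp m\rho^2$, and the candidate first stages have complexity of order $1+\rho\theta\sqrt{\log p}$. Together these allow $\theta\asymp R/(\rho^2\sqrt m)$.

**Many treatments.** Treatment $0$ is strong with $b_0=0$. Treatments $1,\dots,d$ are weak and equally likely. For an unknown $\nu\in\{\pm1\}^d$, we use either
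$$t_a(z)=\rho(z_1,z_2,z_3),\qquad b_a=(0,\nu_a\theta,0),\tag{5}$$
or
$$t_a(z)=\rho(z_1,z_2/\beta_a,z_3),\qquad b_a=(0,\beta_a,0),\qquad\beta_a=\frac{3+\nu_a\theta}{4}.\tag{6}$$
Only Stage 2 is informative about $\nu$ in (5), and only Stage 1 in (6).

## 5 Conclusion

We have determined the best guarantee available from the quantities in the DFPV analysis, up to a squared logarithm. The misspecification terms of (1) are optimal, as is its threshold $m\asymp\tau^4R^2$. Its statistical term is tight for DFPV, but iterated balancing improves it, with different optimal rates for the two targets.

The lower bounds are worst case over hypothesis classes. The hard classes depend on the sample size, and (4) uses exponentially many proxy coordinates, so a particular architecture may admit better rates. Algorithm 1 uses the constants in the assumptions and ignores computational cost. Adaptive and efficient versions remain open, as does the necessity of the logarithm.

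## Appendix A. Complexity Bounds

In this appendix, we collect the empirical process tools. We use symmetrization, contraction and chaining in their standard forms, together with the following facts [15].

- **(F1)** $\mathrm{Comp}$ is unchanged by taking the symmetric convex hull, and is subadditive under unions. For $[-1,1]$-valued classes $\mathcal F,\mathcal F'$, the classes of products and of squared differences have $\mathrm{Comp}\lesssim\mathrm{Comp}(\mathcal F)+\mathrm{Comp}(\mathcal F')$, by contraction.
- **(F2, Massart)** A finite class within uniform distance $t$ of one $[-1,1]$-valued function has $\mathrm{Comp}(\mathcal F)\le1+t\sqrt{2\log(2|\mathcal F|)}$.
- **(F3, Talagrand)** Suppose $|f|\le b$ and $\|f\|\le b'$ on $\mathcal F$. Let $D$ be the uniform deviation of the mean of $k$ i.i.d. observations. With probability at least $1-e^{-x}$, we have $D\lesssim\mathbb ED+b'\sqrt{x/k}+bx/k$.
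- **(F4, Sudakov)** If $M$ vectors $x_i$ are $t$-separated in Euclidean norm and $G$ is standard Gaussian, then $t\sqrt{\log M}\lesssim\mathbb E\max_iG\cdot x_i$.

The first lemma is the familiar repetition argument from the theory of Rademacher type.

**Lemma 4.** If $\mathrm{Comp}(\mathcal F)\le R$, then for all points $x_i$ and reals $a_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^k\xi_ia_if(x_i)\Big|\le\sqrt6\,R\Big(\sum_ia_i^2\Big)^{1/2}.$$

*Proof.* Normalize so that $\sum_i a_i^2=k$. Repeat $x_i$ exactly $\lceil a_i^2\rceil$ times, which gives at most $2k$ points. Let $S_i$ be the sum of the signs attached to the copies of $x_i$. The $S_i$ are independent and symmetric, and $\mathbb E|S_i|\ge|a_i|/\sqrt3$ by Khintchine's inequality. By contraction and Jensen's inequality, the left side is at most
$$\sqrt3\,\mathbb E\sup_f\Big|\sum_iS_if(x_i)\Big|\le\sqrt3\,R\sqrt{2k}.\qquad\square$$

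The second lemma follows the argument of Srebro et al. [16].

**Lemma 5.** Let $\mathcal F\ni0$ be $[-1,1]$-valued with $\mathrm{Comp}(\mathcal F)\le R$, where $R\ge1$. Let $\hat P$ be the mean of $k$ i.i.d. observations, and put $\Lambda_k=R\log^2(2k)/\sqrt k$. Then
$$Q=\sup\{|(\hat P-P)f^2|:f\in\mathcal F,\ \|f\|\le s\}$$
satisfies $\mathbb EQ\lesssim\Lambda_ks+\Lambda_k^2$.

*Proof.* If $d$ points are shattered with margin $t$, then $dt\le R\sqrt d$. Hence the fat-shattering dimension satisfies $\mathrm{fat}_t\le R^2/t^2$. By [17, Theorem 12.8], for $t\le1$ the covering number in the maximum norm on any $k$ points satisfies
$$\log N_\infty(t)\lesssim(1+\mathrm{fat}_{t/4})\log^2(2k/t)\lesssim R^2t^{-2}\log^2(2k/t).$$

Fix the sample and put $r^2=s^2+Q$, so that $\hat Pf^2\le r^2$ whenever $\|f\|\le s$. If two such functions differ by at most $t$ on the sample, then $\hat P(f^2-f'^2)^2\le4r^2t^2$. Chaining down to $t=k^{-1/2}$ therefore gives
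$$\mathbb E_\xi\sup_{\|f\|\le s}\Big|\frac1k\sum_i\xi_if(x_i)^2\Big|\lesssim\frac r{\sqrt k}\Big(1+\int_{k^{-1/2}}^1\sqrt{\log N_\infty(t/2)}\,dt\Big)\lesssim r\Lambda_k.$$
Symmetrization and Jensen's inequality yield $\mathbb EQ\lesssim\Lambda_k\sqrt{s^2+\mathbb EQ}$. Solving for $\mathbb EQ$ proves the claim. $\square$

## Appendix B. Upper Bounds

In this appendix, we first analyze Algorithm 1 and then apply it to the two targets. The zero estimator has error at most one, so we may assume $m\ge6$.

### B.1 The training event

Let $\Lambda=R\log^2(2m)/\sqrt m$. Suppose that
$$\varepsilon\ge\max(\sqrt{\kappa_1},\ \kappa_2,\ c_1\tau\Lambda)\tag{7}$$
for a large absolute constant $c_1$. Put $s=\tau\varepsilon$ and $\omega(h)=\max(1,\|h\|/s)$. Assumption 4 gives
$$\|\tilde h-h^*\|\le s,\qquad\omega(h)\le1+\|Th\|/\varepsilon\quad\text{for }h\in\mathcal K.\tag{8}$$
We use stability only through (8).

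Let $\mathcal F$ be the symmetric convex hull of $\mathcal H\cup\mathcal G$, viewed as functions of $(a,z,w)$. By (7), $\Lambda s+\Lambda^2\le2\varepsilon^2/c_1$. Lemma 5 and Markov's inequality then show that the event
$$\Omega=\big\{|(P_0-P)\phi^2|\le\varepsilon^2/64\ \text{ for all }\phi\in\mathcal F\text{ with }\|\phi\|\le s\big\}$$
has probability at least $0.99$.

On $\Omega$, apply this bound to the half-sum and half-difference of $\phi/\omega(\phi)$ and $\phi'/\omega(\phi')$. We obtain
$$|(P_0-P)[\phi\phi']|\le\frac{\varepsilon^2}{32}\,\omega(\phi)\omega(\phi')\qquad\text{for }\phi,\phi'\in\mathcal F.\tag{9}$$
Taking $\phi=\phi'$ gives $|\omega_0^2-\omega^2|\le\omega^2/32$, and so
$$\omega/2\le\omega_0\le2\omega\quad\text{on }\mathcal F.\tag{10}$$

By (9), every $g\in\mathcal J$ with $\|g\|\le\varepsilon$ belongs to $\mathcal J_0$. Conversely, any $g\in\mathcal J_0$ has $\omega(g)\le2$ by (10). Then (9) gives $\|g\|\le3\varepsilon$, and hence $\omega(g)=1$. Consequently,
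$$\|g\|\le3\varepsilon,\qquad|(P_0-P)[gh]|\le\frac{\varepsilon^2}{16}\,\omega_0(h)\qquad\text{for }g\in\mathcal J_0,\ h\in\mathcal K.\tag{11}$$

### B.2 Error of iterated balancing

**Lemma 6.** Assume (7) and (8), and condition on a training set in $\Omega$. Let $\ell_0$ be a fixed linear functional with $\ell_0(h)\le B\|Th\|+\gamma$ for all $h\in\mathcal K$. If $1\le x\le(m\wedge n)\varepsilon^2$, then with probability at least $1-4e^{-x}$,
$$|\hat\ell-\ell_0(\tilde h)|\le\gamma+cB\varepsilon.$$

*Proof.* Let $D_k=\sup_{h\in\mathcal K}|(P^{(k)}-P)[q_kh]|$. Define $\gamma_0=\gamma$ and $\gamma_{k+1}=\gamma_k+6B_k\varepsilon+D_k$. Steps 1 and 2 prove by induction that
$$\ell_k(h)\le B_k\|Th\|+\gamma_k\qquad\text{for all }h\in\mathcal K.\tag{12}$$
The case $k=0$ is the hypothesis.

*Step 1: a good correction exists.* Fix $h\in\mathcal K$. By Assumption 3 and convexity, some $g_h\in\mathcal J$ has $\|g_h-Th\|\le\varepsilon$. The function $g=\varepsilon g_h/\max(\varepsilon,\|g_h\|)$ lies in $\mathcal J_\varepsilon=\{g\in\mathcal J:\|g\|\le\varepsilon\}$, and
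$$\langle g,Th\rangle\ge\langle g,g_h\rangle-\varepsilon^2\ge\varepsilon\|g_h\|-2\varepsilon^2\ge\varepsilon\|Th\|-3\varepsilon^2.$$
Together with (12), this gives
$$\sup_{h\in\mathcal K}\ \inf_{g\in\mathcal J_\varepsilon}\Big\{\ell_k(h)-\frac{B_k}\varepsilon\langle g,Th\rangle\Big\}\le\gamma_k+3B_k\varepsilon.$$

The expression in braces is affine in each argument and weakly continuous in $g$. The set $\mathcal K$ is convex, and the $L^2$ closure of $\mathcal J_\varepsilon$ is convex and weakly compact. Under these conditions, the minimax theorem [18] lets us exchange the supremum and infimum.

Approximate the resulting minimizer to within $\varepsilon^2$ in $L^2$. Since $\|Th\|\le1$ and $\langle g,Th\rangle=P[gh]$, we obtain a single $g^\circ\in\mathcal J_\varepsilon\subset\mathcal J_0$ with
$$\ell_k(h)-\frac{B_k}\varepsilon P[g^\circ h]\le\gamma_k+4B_k\varepsilon\qquad\text{for all }h\in\mathcal K.$$

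*Step 2: the algorithm finds a good correction.* By (11), $\Phi_k(g^\circ)\le\gamma_k+4B_k\varepsilon$. Hence $\Phi_k(g_k)\le\gamma_k+5B_k\varepsilon$. Using (11) again, followed by (10) and (8),
$$\ell_k(h)-P[q_kh]\le\gamma_k+5B_k\varepsilon+\frac{B_k\varepsilon}8\omega_0(h)\le\gamma_k+6B_k\varepsilon+\frac{B_k}4\|Th\|.$$
Replacing $P$ by $P^{(k)}$ costs at most $D_k$. This proves (12) for $k+1$.

*Step 3: the batch errors are summable.* The function $q_k$ is determined before batch $k$ is used. It satisfies $|q_k|\le B_k/\varepsilon$, and $\|q_k\|\le3B_k$ by (11). Conditionally on earlier batches, symmetrization and Lemma 4 give $\mathbb ED_k\lesssim B_kR/\sqrt{m_k}$. By (F3), with probability at least $1-e^{-x-k}$,
$$D_k\lesssim B_k\Big(\frac{R+\sqrt{x+k}}{\sqrt{m_k}}+\frac{x+k}{\varepsilon m_k}\Big)\lesssim(k+1)2^{-k}B\varepsilon.$$
Here we used $m_k\gtrsim m2^{-k}$, $R/\sqrt m\lesssim\varepsilon$ and $x\le m\varepsilon^2$. Thus $\sum_kD_k\lesssim B\varepsilon$ with probability at least $1-2e^{-x}$.

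*Step 4: conclusion.* By (12), for all $h\in\mathcal K$,
$$\ell_0(h)-P[qh]=\ell_L(h)+\sum_k(P^{(k)}-P)[q_kh]\le B_L+\gamma_L+\sum_kD_k.$$
Since $B_L\le4B/m_0^2\lesssim B\varepsilon$, the right side is at most $\gamma+cB\varepsilon$. The same bound holds in absolute value, because $\mathcal K$ is symmetric.

We have $\|q\|\le4B$ and $|q|\le2B/\varepsilon$. Therefore
$$|P[qY]-P[q\tilde h]|=|\langle q,T(h^*-\tilde h)\rangle|\le4B\varepsilon.$$
Finally, $q$ is independent of the Stage 2 data. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\hat\ell-P[qY]|\lesssim B\sqrt{x/n}+\frac{Bx}{\varepsilon n}\lesssim B\varepsilon.\qquad\square$$

### B.3 Policy value

Take the smallest $\varepsilon$ satisfying (7) and $\varepsilon^2\ge5/(m\wedge n)$. Let $\ell_0(h)$ be the mean of $h(\pi(C),W)$ over $m$ observations of the third sample, and let
$$\zeta=\sup_{h\in\mathcal K}|\ell_0(h)-\mathbb Eh(\pi(C),W)|.$$
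Symmetrization gives $\mathbb E\zeta\le2R/\sqrt m$, so $\zeta\lesssim\varepsilon$ with probability at least $0.99$. Assumption 2 and (8) give
$$\ell_0(h)\le\sigma\tau\|Th\|+\sigma s+\zeta\quad\text{for }h\in\mathcal K,\qquad|\ell_0(\tilde h)-v|\le\sigma s+\zeta.$$

Condition on the third sample and apply Lemma 6 with $B=\sigma\tau$ and $x=5$. With probability at least $0.98-4e^{-5}>0.9$,
$$|\hat\ell-v|\lesssim\sigma s\lesssim\sigma\Big[\tau(\sqrt{\kappa_1}+\kappa_2)+\tau^2\Lambda+\frac\tau{\sqrt n}\Big].$$
This is the upper bound on $\mathcal E_v$.

### B.4 Structural function

Take the smallest $\varepsilon$ satisfying (7) and
$$\varepsilon\ge c_2\sqrt{R/\tau}\,(m\wedge n)^{-1/4},\tag{13}$$
where $c_2$ is a large absolute constant. If $s>1$, the zero estimator suffices, so assume $s\le1$.

Let $h_1,\dots,h_M$ be a maximal $s$-separated subset of $\mathcal H$ in $\|\cdot\|_0$. By (F4) and Lemma 4 with Gaussian multipliers, $\log M\lesssim R^2/s^2$. Hence $x=5+2\log M$ is at most $(m\wedge n)\varepsilon^2$, by (13).

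For $i\ne j$, define
$$\ell_{ij}(h)=\frac{P_0[(h_i-h_j)h]}{\|h_i-h_j\|_0}.$$
On $\Omega$, (8) and (10) give $\ell_{ij}(h)\le\|h\|_0\le2\tau\|Th\|+2s$ for $h\in\mathcal K$. Run Algorithm 1 on each $\ell_{ij}$ with $B=2\tau$. By Lemma 6 and a union bound,
$$D=\max_{i\ne j}|\hat\ell_{ij}-\ell_{ij}(\tilde h)|\lesssim s$$
with conditional probability at least $1-4e^{-5}$.

Let $\hat h=h_l$ minimize $\max_{i\ne j}|\ell_{ij}(h_l)-\hat\ell_{ij}|$ over $l$. If $M=1$, take the only candidate. For the analysis, label the candidates so that $\|h_1-\tilde h\|_0\le s$. The criterion is at most $s+D$ at $h_1$, and hence also at $h_l$. If $l\ne1$, then
$$\|h_l-h_1\|_0=\ell_{l1}(h_l)-\ell_{l1}(h_1)\le2(s+D).$$
In either case $\|\hat h-\tilde h\|_0\lesssim s$. Applying (10) to $(\hat h-\tilde h)/2\in\mathcal K$, and then (8), gives $\|\hat h-h^*\|\lesssim s$.

Let $\hat f(a)$ be the mean of $\hat h(a,W)$ over the averaging set. Its expected squared $L^2(P_A)$ distance from $\mathbb E_W\hat h(\cdot,W)$ is at most $1/m_0$. By Markov's inequality and Assumption 2, with overall probability above $0.9$,
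$$\|\hat f-f\|_{L^2(P_A)}\lesssim\eta s+m^{-1/2}\lesssim\eta\Big[\tau(\sqrt{\kappa_1}+\kappa_2)+\tau^2\Lambda+\frac{\sqrt{\tau R}}{(m\wedge n)^{1/4}}\Big].$$
This is the upper bound on $\mathcal E_f$. $\square$

## Appendix C. Lower Bounds

In this appendix, we verify the instances of Section 4 and bound their risks. It suffices to obtain each summand of $\Delta_v$ and $\Delta_f$ separately, truncated at one.

### C.1 Verification of the assumptions

**Lemma 7.** Suppose that $\mathrm{Cov}(t_a(Z))\succeq(\rho^2/3)I$ for every $a$. Then the common construction satisfies Assumptions 1 and 2 with $\sigma=\eta=2$. It also satisfies stability with constant $\tau$ on all of $L^2(P_{W\mid A=a})$, for every $a$.

*Proof.* The law of $(W,Y)$ given $(U,A,Z)$ does not involve $Z$. Its $W$-marginal is $(1+u\cdot w/2)/4$, which does not involve $A$ either. This gives the conditional independences.

The matrix $P(w\mid u)$ equals $\frac12I+\frac18\mathbf 1\mathbf 1^\top$, which is invertible, and $U$ has full support given $A$. This gives completeness of $W$. Any function of $U$ has the form $\beta_0+\beta\cdot U$, with conditional mean $\beta_0+2\beta\cdot t_a(z)$. The covariance condition thus gives completeness of $Z$.

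All probabilities $P(w\mid a)$ and $P(w)$ lie in $[3/16,5/16]$, so $P(w)/P(w\mid a)\le5/3$. Assumption 2 follows with $\eta^2\le5/3$ and $\sigma^2\le10/3$.

Finally, let $l(W)=\beta_0+\beta\cdot W$ and condition on $A=a$. The variables $l$ and $Tl$ have the same mean. Moreover,
$$\mathrm{Var}(l)\le\tfrac54|\beta|_2^2,\qquad\mathrm{Var}(Tl)\ge\frac{\rho^2}3|\beta|_2^2=\frac{4}{3\tau^2}|\beta|_2^2.$$
This gives stability. $\square$

Every $t_a$ in Section 4 has $|t_a|_1\le1/4$, since $4\rho\le1/4$ and $\beta_a\in[1/2,1]$. The covariance condition is immediate for strong treatments and for (5) and (6). For (4), it follows from
$$\mathrm{Var}(\beta\cdot t_1(Z))=\rho^2\big[\beta_1^2+(\beta_2-\lambda\nu\theta\beta_1)^2+\beta_3^2\big]\ge\rho^2|\beta|_2^2/3.$$

We specify each design by three $[-1,1]$-valued classes: treatment features $\Psi_A$, proxy features $\Psi_W$, and Stage 1 regressions $\Gamma$. We then take $\mathcal H=\Psi_A\cdot\Psi_W$ and $\mathcal G=\Psi_A\cdot\Gamma$.

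Put $r=R/R_0\ge1$. We will check that each of the three classes has $\mathrm{Comp}\le16r$. By (F1), for a large enough absolute $R_0$, the classes $\mathcal H,\mathcal G$ and both squared-loss classes of [3] then have $\mathrm{Comp}\le R$.

By (3), the law of the third sample is the same in all instances. It therefore plays no role in Sections C.2 and C.3.

### C.2 Hidden proxy coordinate

We use the standard second-moment method for mixtures; see [19] for the testing inequalities. Let $N=m$ if $\lambda=1$, and $N=m+n$ if $\lambda=0$. This is the number of observations whose law depends on $(j,\nu)$. Set $p=\lceil4\exp(16N\rho^2)\rceil$.

**Lemma 8.** Every estimator of $v$ or $f$ has error $\gtrsim\theta$ with probability at least $1/4$ under some member of (4).

*Proof.* Let $P_\circ$ be the law of $(A,Z,W,Y)$ obtained by deleting the terms containing $z_j$ from (2). It does not depend on $(j,\nu)$. The likelihood ratio of one observation with respect to $P_\circ$ is $1+z_j\Xi_\nu$, where
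$$\Xi_\nu=\mathbb 1\{a=1\}\,\frac{\rho\,[\,w_2-\lambda\nu\theta w_1+(1-\lambda)\nu\theta y/2\,]}{1+\rho(z_1w_1+z_2w_3)+\lambda\rho z_1y/2},\qquad|\Xi_\nu|\le4\rho.$$
Under $P_\circ$, the signs $Z_4,\dots,Z_{p+3}$ are independent of each other and of $\Xi_\nu$. Hence
$$P_\circ[(1+Z_j\Xi_\nu)(1+Z_{j'}\Xi_\nu)]=1+\mathbb 1\{j=j'\}P_\circ\Xi_\nu^2.$$

Let $\bar P_\nu$ be the law of $N$ full observations, mixed uniformly over $j$. Then
$$\chi^2(\bar P_\nu,P_\circ^{\otimes N})\le(1+16\rho^2)^N/p\le1/4.$$
Each $\bar P_\nu$ is thus within total variation $1/4$ of $P_\circ^{\otimes N}$, and $\mathrm{TV}(\bar P_+,\bar P_-)\le1/2$. Every test of $\nu$ therefore errs with probability at least $1/4$ for some $(j,\nu)$.

By (3), $v=f(1)=\nu\theta/64$, and $P(A=1)=1/2$. Testing by the sign of the estimate proves the claim. $\square$

We apply Lemma 8 to three designs, each with $\Psi_A=\{\mathbb 1\{a=1\}\}$.

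*The term $\tau^2R/\sqrt m$.* Let $\Psi_W=\{(\lambda w_1\pm\theta w_2)/2\}$. Let $\Gamma$ contain $\mathbb E[\psi(W)\mid A,Z]$ for both $\psi\in\Psi_W$ and all $(j,\nu)$. Both stages are then correctly specified.

For each $\psi$, these at most $2p$ functions are within uniform distance $\rho\theta$ of one function $\mu_\psi$, obtained by deleting the term in $z_j$. Since $\log(4p)\le16N\rho^2+3$, (F2) gives
$$\mathrm{Comp}(\Gamma)\le2\big(1+\rho\theta\sqrt{2\log(4p)}\big)\le4+12\theta\rho^2\sqrt N.$$
This is at most $16r$ whenever
$$\theta\le1\wedge\frac r{\rho^2\sqrt N}.\tag{14}$$
The classes $\Psi_A,\Psi_W$ have at most two members, so their complexity is at most $2$. Taking $\lambda=1$ and equality in (14) gives the lower bound $c(1\wedge\tau^2R/\sqrt m)$ for both targets and every $n$.

*The term $\tau\sqrt{\kappa_1}$.* Keep $\Psi_W$, and let $\Gamma$ consist of the two functions $\mu_\psi$. The Stage 1 approximation error is at most $\rho\theta$. We may therefore take $\theta=1\wedge\sqrt{\kappa_1}/\rho$.

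*The term $\tau\kappa_2$.* Take $\lambda=0$ and $\Psi_W=\Gamma=\{0\}$. Stage 1 is correctly specified, and $\|Th^*\|\le\rho\theta$. We may therefore take $\theta=1\wedge\kappa_2/\rho$.

### C.3 Many treatments

Let $N=n$ for family (5) and $N=m$ for family (6). For $\theta>0$, set $d=\lceil8N\rho^2\theta^2\rceil$.

Flipping $\nu_a$ changes the numerator of (2) only at treatment $a$, and by at most $2\rho\theta$. For (6), this holds because $1/\beta_a$ changes by at most $2\theta$ while $t_a\cdot b_a$ is unchanged. Treatment $a$ has probability $1/(2d)$, so the $\chi^2$ divergence per observation is at most $4\rho^2\theta^2/d$. The total Kullback–Leibler divergence is then at most $1/2$. By Pinsker's inequality, so is the total variation distance.

By Assouad's argument [19], under a uniform prior every estimator of $\nu$ misses each coordinate with probability at least $1/4$. It therefore misses at least $d/8$ coordinates with probability at least $1/7$. By (3),
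$$\|f_\nu-f_{\nu'}\|^2_{L^2(P_A)}\ge\Big(\frac\theta{64}\Big)^2\,\frac{\#\{a:\nu_a\ne\nu_a'\}}{2d}.$$
Rounding $\hat f$ to the nearest $f_\nu$ shows that its error is $\gtrsim\theta$ with probability at least $1/7>0.1$ for some $\nu$.

Take $\Psi_W=\{w_2\}$. Let $\Psi_A$ and $\Gamma$ contain the functions $(b_a)_2$ and $(t_a(z))_2$, respectively, for all $\nu$. Both stages are correctly specified. Each of these two classes has at most $2^d$ members, all within distance $\theta$ of one function. By (F2), its complexity is at most $1+2\theta\sqrt d$. Since $\theta^2d\le8N\rho^2\theta^4+1$, this is at most $7r$ whenever
$$\theta\le1\wedge\sqrt{r/\rho}\,N^{-1/4}.\tag{15}$$
Equality in (15), for both families, gives $\mathcal E_f\gtrsim1\wedge\sqrt{\tau R}\,(m\wedge n)^{-1/4}$.

For the policy value, use (5) with $\theta=1\wedge(3\rho\sqrt n)^{-1}$. Then $d=1$, and the complexities are at most $3$. With $\pi\equiv1$ we have $v=\nu_1\theta/32$, so $\mathcal E_v\gtrsim1\wedge\tau/\sqrt n$. This completes the proof of Theorem 1. $\square$

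**Remark.** All divergences above were bounded for full observations $(A,Z,W,Y)$. When $m=n$, taking $N=m+n$ shows that the lower bounds persist if both stages record all four variables.

### C.4 Proof of Proposition 2

Let $r'=\min(r,\sqrt n/512)$, $d=\lceil64r'\sqrt n\rceil$ and $\delta=r'/\sqrt d$. For large $n$, we have $r'\ge1$, $4d\le n$ and $\delta\le1$. Put
$$\theta=1\wedge\delta/\rho\asymp1\wedge\tau\sqrt R\,n^{-1/4}.$$

In the common construction, let treatments $1,\dots,d$ be strong and equally likely. Let treatment $0$ be weak with $t_0(z)=\rho(z_1,z_2,z_3)$, and take $\pi\equiv0$. Set every $b_a=0$. Then $Y$ is an independent sign, and $v=0$, $f=0$. Lemma 7 applies.

Let $\Psi_W=\{w_2\}$ and $\Gamma=\{\mu\}$, where $\mu(a,z)=(t_a(z))_2$. Stage 1 is then exact. For $\nu\in\{\pm1\}^d$, define $\psi_\nu(0)=\theta$ and $\psi_\nu(a)=\delta\nu_a$ for $a\ge1$. The candidate bridges are $\mathbf u\,\psi_\nu(a)w_2$, with a rational scalar weight $\mathbf u\in[-1,1]$. They include $h^*=0$. By (F1) and (F2), the class $\Psi_A=\{\mathbf u\psi_\nu\}$ has complexity at most $1+2r'$.

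Let $\hat P$ be the Stage 2 sample mean. The DFPV objective is
$$1+\mathbf u^2V-2\mathbf u\,\hat P[Y\psi_\nu\mu],\qquad V=\hat P(\psi_\nu\mu)^2\le\delta^2,$$
where $V$ does not depend on $\nu$. Put $S_a=\sum_{i:A_i=a}Y_i\,\mu(a,Z_i)$ and $S=\sum_{a=1}^d|S_a|$. Then
$$\max_\nu|\hat P[Y\psi_\nu\mu]|\ge\delta S/n.$$
If $S\ge n\delta$, this maximum is at least $\delta^2\ge V$. After optimizing over $\nu$ and the sign of $\mathbf u$, the objective is then strictly decreasing in $|\mathbf u|\in[0,1]$. Every minimizer thus has $|\mathbf u|=1$.

We now show that $S\ge n\delta$ with high probability. Each $S_a$ is a sum of $n$ i.i.d. symmetric variables bounded by $1/8$, and $\mathbb ES_a^2=n/(256d)\ge1/64$. Therefore $\mathbb ES_a^4\le4(\mathbb ES_a^2)^2$. Hölder's inequality gives $\mathbb E|S_a|\ge\frac12(\mathbb ES_a^2)^{1/2}$, and so
$$\mathbb ES\ge\sqrt{nd}/32\ge2n\delta.$$
Replacing one observation changes $S$ by at most $1/4$, so $\mathrm{Var}(S)\le n/32$ by the Efron–Stein inequality. Chebyshev's inequality gives $\Pr(S<n\delta)\le128/d$.

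Finally, for large $n'$, the third-sample mean $\bar W_2$ exceeds $1/64$ with probability at least $0.99$. On both events,
$$|\hat v|=|\hat f(0)|=\theta|\bar W_2|\ge\theta/64.$$
Since $P(A=0)=1/2$, both errors are $\gtrsim\theta$. $\square$

## Appendix D. Ill-posed Problems

In this appendix, we prove Corollary 3. Constants may now depend on $\alpha,R,\sigma,\eta$.

*Upper bounds.* For small $\varepsilon$, put $\tau=\varepsilon^{\alpha-1}\ge32$, so that $s=\varepsilon^\alpha$. Take $\tilde h=h^*$. For $h\in\mathcal K$,
$$\|h\|/s\le(\|Th\|/\varepsilon)^\alpha\le1+\|Th\|/\varepsilon.$$
Thus (8) holds, and Appendix B gives error $\lesssim\varepsilon^\alpha$ whenever its conditions on $\varepsilon$ are met.

Condition (7) reads $\varepsilon^{2-\alpha}\ge c_1\Lambda$, and for large $n$ it also ensures $\varepsilon^2\ge5/n$. This gives the rate for $v$. For $f$ we additionally need (13), which reads $\varepsilon\gtrsim n^{-1/(2+2\alpha)}$.

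*Lower bounds.* Use the correctly specified designs for (4) with $\lambda=0$, and for (5). In both, every $h\in\mathcal K$ is bounded by $\theta$. By Lemma 7,
$$\|h\|\le\min(\theta,\tau\|Th\|)\le\theta^{1-\alpha}\tau^\alpha\|Th\|^\alpha.$$
The required stability therefore holds with $\tau=\theta^{1-1/\alpha}$, which is at least $32$ for small $\theta$.

With this choice, (14) permits $\theta\asymp n^{-\alpha/(4-2\alpha)}$, which is a lower bound for both targets. Condition (15) permits $\theta\asymp n^{-\alpha/(2+2\alpha)}$, which is a lower bound for $f$. $\square$
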